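# Joint relations between twelve monotonicity conditions for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Passacantando determined when one of twelve monotonicity conditions implies another, for continuously differentiable equilibrium bifunctions that are convex in the second argument. Under the same assumptions, this paper determines the relations involving any number of the conditions. Exactly one rule has to be added: strong monotonicity and c-monotonicity together imply strict ∇-monotonicity. The rules leave 61 combinations, and each of them occurs on every closed convex set with more than one point. If the set is bounded, exactly 44 occur for bifunctions with a locally Lipschitz gradient, and exactly 43 for twice continuously differentiable ones. When the gradient is Lipschitz, the new rule yields strong ∇-monotonicity with an asymptotically sharp modulus. A question of Bigi and Passacantando on the associated variational inequality is also answered, in the negative.

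**Keywords:** equilibrium problems; monotonicity; gap functions; variational inequalities.

**AMS Subject Classification:** 90C33; 47H05; 90C30

## 1. Introduction

Optimization problems, variational inequalities and Nash games are instances of the *equilibrium problem*

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad \forall y\in C, \tag{EP}$$

where $C\subseteq\mathbb R^n$ is closed and convex (see [3, 7]). Throughout the paper $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is *admissible*: it is continuously differentiable and, for each $x\in C$, the function $f(x,\cdot)$ is convex and $f(x,x)=0$.

Different algorithms for (EP) need different kinds of monotonicity. Bigi and Passacantando [5] collected twelve of them and decided, for each ordered pair, whether the first implies the second. One of their implications goes back to [2]. Later work treats nonsmooth data [4] and parametric forms of convexity and monotonicity [6].

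A pairwise comparison does not tell what follows from several conditions together. To the best of our knowledge, this has not been determined. The paper does so, and strengthens the main theorem of [5] in three ways.

- Strong monotonicity and c-monotonicity jointly imply strict ∇-monotonicity, although neither does alone. Under a Lipschitz assumption on the gradient they imply strong ∇-monotonicity, with an asymptotically sharp modulus (Theorem 3.1 and Example 3.2).
- No other logical relation holds among the twelve conditions, even on a fixed set $C$ with more than one point (Theorem 3.3).
- The classification is completed also for bifunctions with a locally Lipschitz gradient and for those of class $C^k$, $2\le k\le\infty$. Additional relations appear exactly when $C$ is bounded (Theorem 4.1).

Section 2 fixes the notation, and Section 3 treats the general case. Section 4 deals with smoother bifunctions and with the operator $G(x)=\nabla_yf(x,x)$. In particular, it shows that strict ∇-monotonicity of $f$ does not imply strict monotonicity of $G$, which was left open in [5, Section 4.1].

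## 2. Monotonicity conditions

The conditions are expressed through the quantities

$$
\begin{aligned}
M_f(x,y)&=-f(x,y)-f(y,x),\\
K_f(x,y)&=f(x,y)+\langle\nabla_xf(x,y),y-x\rangle,\\
D_f(x,y)&=\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle,\\
X_f(z;x,y)&=\langle\nabla_xf(z,y)-\nabla_xf(z,x),y-x\rangle .
\end{aligned}
$$

**Definition 2.1.** The bifunction $f$ is

- *monotone* ($m_1$) if $M_f\ge0$;
- *∇-monotone* ($d_1$) if $D_f\ge0$;
- *$\nabla_{xy}$-monotone* ($e_1$) if $X_f\ge0$;
- *c-monotone* ($c$) if $K_f\ge0$;
- *weakly monotone* ($wm$) if $M_f\ge-\tau\|y-x\|^2$ for some $\tau>0$;
- *pseudomonotone* ($pm$) if $f(x,y)\ge0$ implies $f(y,x)\le0$.

All the points range over $C$. The *strict* versions $m_2,d_2,e_2$ of the first three conditions require a positive value whenever $x\ne y$. The *strong* versions $m_3,d_3,e_3$ require a value of at least $\tau\|y-x\|^2$ for some *modulus* $\tau>0$.

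By the definitions and [5, Theorem 3.1], admissible bifunctions obey the rules

$$
\begin{gathered}
m_3\Rightarrow m_2\Rightarrow m_1\Rightarrow (pm\text{ and }wm),\qquad d_3\Rightarrow d_2\Rightarrow d_1,\\
e_3\Rightarrow e_2\Rightarrow e_1\Rightarrow c\Rightarrow d_1,\qquad e_i\Rightarrow(m_i\text{ and }d_i)\quad(i=1,2,3).
\end{gathered}\tag{1}
$$

**Definition 2.2.** The *profile* of $f$ on $C$ is the set of those conditions, among the twelve, that $f$ satisfies on $C$.

The closure of a list of conditions under (1) is denoted by square brackets. The *∇-level* of a set of conditions is the largest $i$ such that $d_i$ belongs to it, or $0$ if there is none.

There are 63 sets closed under (1). Indeed, without $e_1$ there are seven choices for $m_1,m_2,m_3,pm,wm$ and, independently, seven for $d_1,d_2,d_3,c$, which gives 49 sets. If the strongest $e_i$ in the set is $e_1$, $e_2$ or $e_3$, there are 9, 4 and 1 sets respectively.

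Two elementary facts will be used repeatedly. First, adding $\langle\xi,y-x\rangle$ to $f$, with $\xi$ constant, changes none of $M_f,K_f,D_f,X_f$. Second, given distinct $x,y\in C$, the restriction

$$g(s,t)=\frac{f(x+s(y-x),\,x+t(y-x))}{\|y-x\|^2}\tag{2}$$

is admissible on $[0,1]$ and inherits each condition from $f$, with the same $\tau$. Moreover, $D_g(0,1)=D_f(x,y)/\|y-x\|^2$. Writing partial derivatives as subscripts, one has, as in [5],

$$M_g(0,1)=\int_0^1\big(g_s(s,1)-g_s(s,0)\big)\,ds.\tag{3}$$

Hence $f$ is weakly monotone whenever $\nabla f$ is Lipschitz on $C\times C$.

## 3. Joint relations between monotonicity conditions

Strong monotonicity does not even imply ∇-monotonicity, and c-monotonicity does not imply strict ∇-monotonicity [5, Examples 3.2 and 3.4]. Together they give more.

**Theorem 3.1.** *Let $f$ be admissible, c-monotone and strongly monotone with modulus $\tau$ on $C$. Then:*

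a) *$f$ is strictly ∇-monotone on $C$;*

b) *if some $L\ge0$ satisfies*

$$f(z,y)\le f(x,y)+\langle\nabla_xf(x,y),z-x\rangle+\tfrac L2\|z-x\|^2\quad\forall x,y,z\in C,\tag{4}$$

*then $f$ is strongly ∇-monotone on $C$ with modulus*

$$\frac{16}{27}\,\frac{\tau^3}{(L+2\tau)^2}.$$

*Proof.* Fix distinct $x,y\in C$, take $g$ from (2), and set

$$A=g(0,1),\qquad K=A+g_s(0,1),\qquad B=g_t(0,1)-A.$$

Then $D_g(0,1)=K+B$, where $K\ge0$ by c-monotonicity and $B\ge0$ by convexity. This splitting is the one used in [2, 5] to prove $c\Rightarrow d_1$.

For $r\in(0,1)$, define the Taylor remainder $\rho(r)$ by

$$g(r,1)=(1-r)A+rK+\rho(r).$$

Convexity of $g(0,\cdot)$ gives $g(0,r)\ge A-(1-r)(A+B)=rA-(1-r)B$. Strong monotonicity then yields

$$g(r,0)\le -rA+(1-r)B-\tau r^2.$$

Convexity of $g(r,\cdot)$ gives $0=g(r,r)\le(1-r)g(r,0)+rg(r,1)$. On substituting, the terms containing $A$ cancel, and

$$(1-r)^2B+r^2K\ \ge\ \tau r^2(1-r)-r\rho(r).\tag{5}$$

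a) If $D_g(0,1)=0$, then $B=K=0$. Since $\rho(r)=o(r)$, dividing (5) by $r^2$ and letting $r\downarrow0$ gives $\tau\le0$, a contradiction.

b) By (4), $\rho(r)\le Lr^2/2$. Thus (5) implies

$$D_g(0,1)\ge r^2\big(\tau-(\tau+L/2)r\big).$$

The choice $r=4\tau/(3(L+2\tau))\in(0,1)$ gives the stated modulus. ∎

Condition (4) holds if $\nabla f$ is $L$-Lipschitz on $C\times C$. If $f(\cdot,y)$ is concave for all $y\in C$, then both c-monotonicity and (4) with $L=0$ are automatic. Strict and strong ∇-monotonicity are the monotonicity assumptions of the gap function methods in [9], so the theorem provides a way to verify them.

The next example shows that the modulus is asymptotically sharp as $L/\tau\to\infty$, even when $L$ is a Lipschitz constant of the whole gradient.

**Example 3.2.** Fix $\kappa>16/27$ and define the $C^1$ functions

$$
p(x)=\begin{cases}x-x^2/2,&x\le3/2,\\ (3-x)_+^2/6,&x\ge3/2,\end{cases}
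\qquad
q_0(x)=\begin{cases}\kappa(2-x),&x\le1,\\ \kappa/x,&x\ge1.\end{cases}
$$

On $[0,\infty)$ one has $0\le p\le1/2$, $xp(x)\le16/27$, $p'\le1$ and $|p''|\le1$. Hence $p<q_0$ on $[0,3]$. For large $R$, the decreasing function $q=q_0-\kappa/R$ also exceeds $p$ on $[0,3]$, and $q(R)=0$.

Put $\theta=p/q$ on $(-\infty,3]$ and $\theta=0$ elsewhere. Then $\theta$ is $C^1$ and piecewise smooth. On $[0,\infty)$ it takes values in $[0,1]$, and its first two derivatives are bounded independently of $R$. Let $C=[0,R]$ and

$$f(x,y)=(x-q(x))(y-x)+(1-\theta(x))(q(x)-q(y))(y-x)_+ .$$

The last term vanishes on the diagonal together with its gradient, so $f$ is $C^1$. Write $f=(y-x)S$, where

$$S=x-q(x)\ \text{ if } y\le x,\qquad S=x-p(x)-(1-\theta(x))q(y)\ \text{ if } y\ge x .$$

*Convexity.* For $x\in C$, the function $f(x,\cdot)$ is affine on $y\le x$. For $y>x$,
$$f_{yy}=-(1-\theta(x))\big(2q'(y)+(y-x)q''(y)\big)\ge0,$$
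since $q''\ge0$ and $2q'(y)+yq''(y)\le0$.

*Strong monotonicity with $\tau=1$.* For $x<y$ in $C$,
$$M_f(x,y)=(y-x)\big(y-x+\theta(x)(q(x)-q(y))\big)\ge(y-x)^2.$$

*c-monotonicity.* One has $K_f=(y-x)^2S_x$. If $y<x$, then $S_x=1-q'(x)>0$. If $x<y\le R$, then $S_x=1-p'(x)+\theta'(x)q(y)$ is an affine function of $q(y)\in[0,q(x)]$. Its values at the endpoints are $1-p'(x)\ge0$ and $1-\theta(x)q'(x)>0$.

*Lipschitz constant.* The functions $q,q',q''$ and their products with the variable are bounded on $[0,R]$ independently of $R$. Hence all second derivatives of $f$ on $C\times C$ are $O(1)$, except that $f_{xx}=-(y-x)p''(x)+O(1)$ for $y>x$. So $\nabla f$ is $L$-Lipschitz on $C\times C$ with $L=R+O(1)$.

Finally, $S_x(0,R)=0$ and $S_y(0,R)=\kappa/R^2$. Since $D_f=(y-x)^2(S_x+S_y)$, no modulus of strong ∇-monotonicity exceeds
$$\kappa/R^2=(\kappa+o(1))\,\tau^3/(L+2\tau)^2 .$$
Therefore $16/27$ cannot be replaced by a larger constant in Theorem 3.1.

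Theorem 3.1 a) is the rule

$$m_3\text{ and }c\ \Longrightarrow\ d_2.\tag{6}$$

It excludes two of the 63 sets, namely $[m_3,c]$ and $[m_3,e_1]$. Nothing else can be excluded.

**Theorem 3.3.** *Let $C\subseteq\mathbb R^n$ be any closed convex set with more than one point. The profiles of the admissible bifunctions on $C$ are exactly the 61 sets closed under (1) and (6).*

Consequently, every propositional formula in the twelve conditions that holds for all admissible bifunctions on $C$ follows from (1) and (6).

The proof places several one-dimensional counterexamples on disjoint intervals, and then extends the resulting bifunction to $\mathbb R^n$.

### 3.1 Combining counterexamples

Consider bifunctions on $\mathbb R$ of the form

$$g(s,t)=F(s)(t-s)+\varphi(t)-\varphi(s)+h(s,t),\tag{7}$$

where $F'=a$, $\varphi''=b$ and $F(0)=\varphi(0)=\varphi'(0)=0$. With $v=t-s$,

$$
\begin{aligned}
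M_g&=v\int_s^ta-h(s,t)-h(t,s),\\
K_g&=a(s)v^2+\int_s^t(t-r)b(r)\,dr+h+vh_s,\\
D_g&=a(s)v^2+v\int_s^tb+v(h_s+h_t),\\
g_{st}&=a(s)+h_{st},\qquad g_{tt}=b(t)+h_{tt}.
\end{aligned}\tag{8}
$$

**Definition 3.4.** Let $\alpha\in\{0,1\}$. An *$\alpha$-cell* is a bifunction (7), with $a,b,h$ of class $C^\infty$, such that:

- $a\ge0$, $b\ge0$, $g_{tt}\ge0$ and $h(s,s)=0$;
- $a-\alpha$ and $b-2$ are supported in $[-1,1]$, and $h$ is supported in $[-1,1]^2$;
- $a\equiv0$ if $\alpha=0$.

The *type* of a family of cells is the set of conditions, other than $pm$, that all its members satisfy on $[-3,3]$. For $m_3,d_3,e_3$ and $wm$, a common $\tau$ is required. The condition $pm$ is ignored whenever types are listed.

The type of a finite union of families is thus the intersection of their types.

**Lemma 3.5.** *Let $(g_j)$ be a nonempty, finite or countable family of $\alpha$-cells of type $\Sigma$, with data $a_j,b_j,h_j$. Suppose that $a_j\equiv\alpha$ for all but finitely many $j$. Then there is a bifunction $g$ of the form (7), admissible on $\mathbb R$, such that:*

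a) *$g$ satisfies on $\mathbb R$ every condition in $\Sigma$, and violates on $[1,2]$ every condition outside $\Sigma\cup\{pm\}$;*

b) *$\varphi(t)=t^2$ on $[0,1]$, $\varphi'(t)\ge t$ for $t\ge0$, $h$ is supported in $[1,\infty)^2$, $\|\nabla h\|\le1/2$, and $F\equiv0$ if $\alpha=0$;*

c) *$g$ is $C^\infty$ if the family is finite, and $\nabla g$ is locally Lipschitz if the $b_j$ and the Hessians of the $h_j$ are uniformly bounded.*

*If $[1,2]$ is replaced by $[1,\infty)$ in a), then $g$ can always be chosen of class $C^\infty$.*

*Proof.* Choose disjoint intervals $J_j=[z_j-3r_j,z_j+3r_j]\subset(1,2)$, $j\ge1$, with

$$r_j\big(\|b_j\|_\infty+\|\nabla h_j\|_\infty\big)\le2^{-j-1}.$$

Call $[z_j-r_j,z_j+r_j]$ the *core* of $J_j$, and let $\sigma_j(s)=(s-z_j)/r_j$. Set $a=a_j\circ\sigma_j$ and $b=b_j\circ\sigma_j$ on $J_j$, and $a=\alpha$, $b=2$ elsewhere. Finally, set

$$h(s,t)=\sum_jr_j^2\,h_j(\sigma_j(s),\sigma_j(t)).$$

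Then $a$ is smooth, $b$ is locally integrable, and the series converges in $C^1$ with $\|\nabla h\|\le1/2$. So $g$ is $C^1$. For fixed $s$, at most one term of the series is nonzero. Hence $g_t(s,\cdot)$ is locally absolutely continuous with nonnegative derivative, and $g$ is admissible.

a) On $J_j^2$, the bifunction $g$ differs from $r_j^2g_j(\sigma_j(s),\sigma_j(t))$ by a constant multiple of $t-s$. Apart from $pm$, it therefore satisfies on $J_j$ the same conditions as $g_j$ on $[-3,3]$, with the same constants. This proves the claim about violated conditions.

Now suppose that $s,t$ lie in no common $J_j$. Then $h$ and $\nabla h$ vanish at $(s,t)$ and $(t,s)$. If the interval between $s$ and $t$ meets the core of $J_j$, it contains one of the two outer thirds of $J_j$. Thus at least half of its length lies outside all cores, and (8) gives

$$M_g\ge\alpha v^2/2,\qquad K_g\ge0,\qquad D_g\ge v^2 .$$

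For $\alpha=0$, the type $\Sigma$ contains neither $m_2$ nor $e_2$, because $M_{g_j}=0$ on $[2,3]^2$. So all conditions in $\Sigma$ that involve $M_g,K_g,D_g$ hold on $\mathbb R$.

It remains to consider the $e_i$. If $s$ lies in no core, then $g_{st}(s,\cdot)\equiv\alpha$. If $s$ lies in the core of $J_j$, then $g_{st}(s,\cdot)$ equals the constant $a(s)$ outside that core. Hence monotonicity, strict monotonicity and strong monotonicity of $g_s(s,\cdot)$ extend from $J_j$ to $\mathbb R$, with the same modulus.

b) At least half of $[0,t]$ lies outside the cores, so $\varphi'(t)\ge t$. The other properties hold by construction.

c) The finite case is clear. Under the uniform bounds, $\varphi'$ is Lipschitz. The terms of the series have disjoint supports, so its partial sums have uniformly bounded Hessians, and $\nabla h$ is Lipschitz too.

For the last assertion, take $J_j\subset(j,j+1)$. The construction is then locally finite. ∎

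### 3.2 The counterexamples

Fix smooth functions $\beta,\gamma:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$, such that $\beta=1$ exactly at $1/2$ and $\gamma=1$ near $1/2$. Fix also a smooth $\chi$ supported in $[-1/2,1/2]$, with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi'|\le1$. For $0<\varepsilon\le1/4$ let $\chi_\varepsilon(s)=\varepsilon\chi(s/\varepsilon)$. Then

$$|\chi_\varepsilon|\le\varepsilon,\qquad|\chi_\varepsilon'|\le1,\qquad\chi_\varepsilon(0)=0,\qquad\chi_\varepsilon'(0)=1.$$

This is the usual device for changing a derivative while barely changing a function. Unless stated otherwise, $a\equiv\alpha$ and $b\equiv2$ below.

**Example 3.6.** Take $h=0$, and choose $a,b$ as in the table.

| Cell | $a$ | $b$ | Type for $\alpha=1$ | Type for $\alpha=0$ |
|---|---|---|---|---|
| $A_1$ | $1-\beta$ | $2$ | $[m_2,d_3,e_1]$ | not used |
| $A_2$ | $1-\gamma$ | $2$ | $[d_3,e_1]$ | not used |
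| $A_3$ | $\alpha(1-\beta)$ | $2(1-\beta)$ | $[m_2,d_2,e_1]$ | $[d_2,e_1]$ |
| $A_4$ | $\alpha(1-\beta)$ | $2(1-\gamma)$ | $[m_2,e_1]$ | $[e_1]$ |

The listed conditions follow directly from (8). All the others fail at $s=1/2$, for $t$ near $1/2$ or as $t\to1/2$.

**Example 3.7.** Let $\alpha=1$ and $h(s,t)=-\chi_\varepsilon(s)k(t)$, where $k$ is smooth, has compact support in $(0,1)$ and satisfies $-1<k'\le1$. Then

$$g_{st}=1-\chi_\varepsilon'(s)k'(t)\ge0.$$

As $\varepsilon\to0$, both $h$ and $h_{tt}$ are $O(\varepsilon)$, and the support of $h$ stays at a fixed distance from the diagonal. So $M_g\ge v^2/2$ and $g_{tt}\ge1$ for small $\varepsilon$. In turn,
$$D_g=v\int_s^t(g_{st}+g_{tt})(s,r)\,dr\ge v^2.$$
If $k'=1$ on an interval, this gives a cell $E_1$ of type $[m_3,d_3,e_1]$. If $k'=1$ at exactly one point, it gives a cell $E_2$ of type $[m_3,d_3,e_2]$.

Next, for each $j\ge1$ choose $k$ with $|k'|<1$ and $k(1/2)\ge1/2-1/j$. Choose also $b>0$ with $b=1/j$ on $[0,1/2]$. For small $\varepsilon$, depending on $j$, one has $g_{tt}>0$, $g_{st}>0$ and $M_g\ge v^2/2$. On the other hand,

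$$D_g(0,\tfrac12)=\frac14+\frac1{4j}-\frac{k(1/2)}2\le\frac3{4j}.$$

The family $\mathcal E$ of these cells therefore has type $[m_3,e_2]$.

**Example 3.8.** For $\lambda\in[0,4]$, let $T_\lambda$ be given by $h(s,t)=-\lambda\chi_\varepsilon(s)\,v\beta(v)$. One small $\varepsilon$ ensures $g_{tt}\ge1$ and $|M_g-\alpha v^2|\le v^2/2$ for all such $\lambda$. By (8),

$$
\begin{aligned}
K_g&=\big(\alpha+1-\lambda\chi_\varepsilon'(s)\beta(v)+\lambda\chi_\varepsilon(s)\beta'(v)\big)v^2,\\
D_g&=\big(\alpha+2-\lambda\chi_\varepsilon'(s)\beta(v)\big)v^2.
\end{aligned}
$$

At $(0,1/2)$ the values of $g_{st}$, $K_g/v^2$ and $D_g/v^2$ are $\alpha-\lambda$, $\alpha+1-\lambda$ and $\alpha+2-\lambda$. For $\alpha=1$ and small $\varepsilon$, the types are as follows.

| $T_{3/2}$ | $T_{5/2}$ | $\mathcal T=\{T_{3-2^{-j}}:j\ge1\}$ | $T_3$ | $T_4$ |
|---|---|---|---|---|
| $[m_3,d_3,c]$ | $[m_3,d_3]$ | $[m_3,d_2]$ | $[m_3,d_1]$ | $[m_3]$ |

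For $\alpha=0$, the cell $T_{3/2}$ satisfies $wm$ and $d_3$ but not $c$, while $T_4$ satisfies $wm$ but not $d_1$.

**Example 3.9.** Let $\alpha=0$ and $j\ge1$. Take $b\ge2$ with $b=2j+2$ on $[-3/4,3/4]$, and $h(s,t)=-j\chi_\varepsilon(s)\chi(v)$. Outside the support of $h$, one has $K_g\ge v^2$ and $D_g\ge2v^2$. On the support, $|s|,|t|\le3/4$, and so

$$
\begin{aligned}
K_g&=(j+1)v^2-j\chi_\varepsilon'(s)v\chi(v)+j\chi_\varepsilon(s)\big(v\chi'(v)-\chi(v)\big)\ge\big(1-j\varepsilon\|\chi''\|_\infty\big)v^2,\\
D_g&=(2j+2)v^2-j\chi_\varepsilon'(s)v\chi(v)\ge2v^2 .
\end{aligned}
$$

For small $\varepsilon$, depending on $j$, this defines a c-monotone cell $N_j$. It is weakly monotone on $[-3,3]$ by (3), but
$$M_g(0,t)/t^2=j\chi_\varepsilon(t)\chi(-t)/t^2\to-j\qquad\text{as }t\to0.$$
Hence $N_1$ has type $[wm,d_3,c]$, and the family $\mathcal N=\{N_j:j\ge1\}$ has type $[d_3,c]$.

### 3.3 Proof of Theorem 3.3

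Every profile is closed under (1) and (6). Conversely, let $\Sigma$ be closed under these rules.

The twelve conditions are invariant under similarities of $\mathbb R^n$. So it may be assumed that $C$ contains $(s,0,\dots,0)$ for all $s\in[0,2]$. If $C$ is unbounded, it contains a ray, and the same may be assumed for all $s\ge0$.

**Case 1: $m_1\in\Sigma$.** The first step is to find an admissible $g$ that satisfies $\Sigma$ on $\mathbb R$ and violates the other conditions on $[0,2]$.

If $e_3\in\Sigma$, take $g=s(t-s)$.

If $e_2\in\Sigma$ and $m_3\notin\Sigma$, then $\Sigma$ is $[e_2]$ or $[d_3,e_2]$. For $[e_2]$ take $g=(s+t)^4-16s^4$, which has
$$g_{st}=g_{tt}=12(s+t)^2,\qquad M_g(0,t)=14t^4,\qquad D_g(0,t)=8t^4.$$
For $[d_3,e_2]$ add $t^2-s^2$. This increases $D_g$ by $2v^2$ and leaves $M_g$ and $g_{st}$ unchanged.

In the remaining cases, form a family of 1-cells. Start with

- $E_2$ if $e_2\in\Sigma$;
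- $E_1$ if $e_1\in\Sigma$ and $e_2\notin\Sigma$;
- $T_{3/2}$ if $c\in\Sigma$ and $e_1\notin\Sigma$;
- $T_{5/2}$ if $c\notin\Sigma$.

This cell satisfies $m_3$ and $d_3$, and agrees with $\Sigma$ on $c,e_1,e_2,e_3$. If $m_3\notin\Sigma$, add $A_1$ when $m_2\in\Sigma$ and $A_2$ otherwise. Then add cells according to the ∇-level of $\Sigma$:

| ∇-level | 3 | 2 | 1 | 0 |
|---|---|---|---|---|
| $m_3\in\Sigma$ | none | $\mathcal E$ if $c\in\Sigma$, and $\mathcal T$ otherwise | $T_3$ | $T_4$ |
| $m_3\notin\Sigma$ | none | $A_3$ | $A_4$ | $T_4$ |

No condition of $\Sigma$ is lost by these additions. The cells $A_i$ are used only when $e_2\notin\Sigma$. When $T_4$ is used, $c\notin\Sigma$ by (1). When $T_3$ is used, $c\notin\Sigma$ by (6). Thus the family has type $\Sigma\setminus\{pm\}$, and Lemma 3.5 provides $g$. Being monotone, $g$ is also pseudomonotone.

Now write $x=(x_1,x')$ and set

$$f(x,y)=g(x_1,y_1)+\langle x',y'-x'\rangle .$$

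Each of $M_f,K_f,D_f,X_f$ equals the corresponding quantity for $g$ plus $\|y'-x'\|^2$. So $f$ satisfies $\Sigma$ on $\mathbb R^n$. Since $f$ coincides with $g$ on the first axis, its profile on $C$ is $\Sigma$.

**Case 2: $m_1\notin\Sigma$.** Here $\Sigma$ contains no $m_i$ and no $e_i$. Form a family of 0-cells as follows. Start with $N_1$ if $wm\in\Sigma$, and with $\mathcal N$ otherwise. Add $T_{3/2}$ if $c\notin\Sigma$. Add $A_3$, $A_4$ or $T_4$ if the ∇-level is 2, 1 or 0 respectively. The family has type $\Sigma\setminus\{pm\}$.

Let $g$ be given by Lemma 3.5. Part b) of the lemma implies

$$g_t(s,t)\ge t/2,\qquad -g_s(s,t)\ge s/2\qquad\forall s,t\ge0.\tag{9}$$

Define $f(x,y)=g(\|x\|,\|y\|)$. Again by part b), $f$ is as smooth as $g$. Each $f(x,\cdot)$ is convex, because $g(s,\cdot)$ is convex and nondecreasing on $[0,\infty)$. By (9), $f(x,y)$ has the sign of $\|y\|-\|x\|$, so $f$ is pseudomonotone.

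Put $s=\|x\|$, $t=\|y\|$ and $\omega=st-\langle x,y\rangle\ge0$. Then $\|y-x\|^2=v^2+2\omega$. For $s,t>0$,

$$\langle x/s,\,y-x\rangle=v-\omega/s,\qquad\langle y/t,\,y-x\rangle=v+\omega/t.$$

Together with (9), these identities give

$$M_f=M_g,\qquad K_f=K_g-\frac{g_s}{s}\,\omega\ge K_g,\qquad D_f=D_g+\Big(\frac{g_t}t-\frac{g_s}s\Big)\omega\ge D_g+\omega .$$

The inequalities extend by continuity to $x=0$ and $y=0$. Hence each of $wm,c,d_1,d_2,d_3$ passes from $g$ to $f$. Since $f$ coincides with $g$ on the nonnegative first axis, its profile on $C$ is $\Sigma\cup\{pm\}$.

It remains to remove $pm$ when $pm\notin\Sigma$. This is done by a linear perturbation, a standard idea in generalized monotonicity (compare [1]). Choose $\bar x,\bar y\in C$ with $M_f(\bar x,\bar y)<0$, and $\xi$ with $\langle\xi,\bar y-\bar x\rangle=-f(\bar x,\bar y)$. Then $f(x,y)+\langle\xi,y-x\rangle$ vanishes at $(\bar x,\bar y)$ and is positive at $(\bar y,\bar x)$. It is not pseudomonotone, while the other eleven conditions are unaffected. ∎

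## 4. Particular cases

### 4.1 Smoother bifunctions

Additional smoothness produces new relations only on bounded sets.

**Theorem 4.1.** *Let $C$ be closed and convex, with more than one point.*

a) *If $C$ is unbounded, each of the 61 profiles is attained by an admissible $C^\infty$ bifunction.*

b) *If $C$ is bounded, the admissible bifunctions with a locally Lipschitz gradient have exactly 44 profiles. These are the sets that contain $wm$ and are closed under (1) and the rule $(m_3\text{ and }c)\Rightarrow d_3$.*

c) *If $C$ is bounded and $2\le k\le\infty$, the admissible $C^k$ bifunctions have exactly 43 profiles. These are the sets in b) that are also closed under the rule $(m_3\text{ and }d_2)\Rightarrow d_3$.*

*Proof.*

a) Use the last assertion of Lemma 3.5 in the proof of Theorem 3.3.

b) Since $C$ is compact, $\nabla f$ is Lipschitz on $C\times C$. The restrictions therefore follow from (3) and Theorem 3.1 b). They remove the 14 profiles without $wm$ and the three profiles $[m_3,d_2,c]$, $[m_3,d_2,e_1]$ and $[m_3,e_2]$. This leaves 44.

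For 43 of them, the proof of Theorem 3.3 uses a polynomial or finitely many cells, and so produces a $C^\infty$ bifunction. The remaining profile is $[m_3,d_2]$. It uses the family $\mathcal T$, which satisfies the uniform bounds in Lemma 3.5 c).

c) In view of the proof of b), it suffices to prove the additional rule, which removes exactly $[m_3,d_2]$. Let $f$ be $C^2$, strictly ∇-monotone and strongly monotone with modulus $\tau$. Take $g$ from (2). By (3), the mean of $g_{st}$ over $[0,1]^2$ is at least $\tau$.

The Hessian of $f$ is uniformly continuous on $C\times C$. So there is $\delta>0$ such that $g_{st}\ge\tau/2$ on $[0,1]^2$ whenever $0<\|y-x\|\le\delta$. For such pairs,

$$\frac{D_f(x,y)}{\|y-x\|^2}=\int_0^1(g_{st}+g_{tt})(0,t)\,dt\ge\frac\tau2 .$$

On the compact set of pairs with $\|y-x\|\ge\delta$, the same ratio is continuous and positive. Hence $f$ is strongly ∇-monotone. ∎

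Table 1 collects the counts.

**Table 1.** Number of profiles on a closed convex set with more than one point.

| | $C^1$ | Locally Lipschitz gradient | $C^k$, $2\le k\le\infty$ |
|---|---|---|---|
| $C$ bounded | 61 | 44 | 43 |
| $C$ unbounded | 61 | 61 | 61 |

### 4.2 The associated variational inequality

Problem (EP) is equivalent to the variational inequality on $C$ with operator $G(x)=\nabla_yf(x,x)$. Strict monotonicity of $f$ implies that of $G$ [8, Proposition 2.1.17]. Part a) of the next theorem was proved in [5, Theorem 4.3] for twice continuously differentiable $f$. The argument below needs no second derivatives.

**Theorem 4.2.** *Let $f$ be admissible. Then, on $C$:*

a) *if $f$ is (strongly) ∇-monotone, then $G$ is (strongly) monotone;*

b) *if $f$ is strictly ∇-monotone and is either monotone or c-monotone, then $G$ is strictly monotone.*

*Proof.* Take $g$ from (2) and set $\Gamma(s)=g_t(s,s)$. Then
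$$\Gamma(1)-\Gamma(0)=\langle G(y)-G(x),y-x\rangle/\|y-x\|^2.$$

a) Suppose $D_g\ge\tau(t-s)^2$ with $\tau\ge0$. For $\delta\in(0,1)$ and $s\in[0,1-\delta]$,

$$\frac{d}{ds}\,\frac{g(s,s+\delta)}{\delta}=\frac{D_g(s,s+\delta)}{\delta^2}\ge\tau .$$

Integrating and letting $\delta\downarrow0$ shows that $\Gamma(s)-\tau s$ is nondecreasing on $[0,1)$. By continuity, it is nondecreasing on $[0,1]$.

b) Suppose $\Gamma(1)=\Gamma(0)$. By a), $\Gamma$ is constant on $[0,1]$. After subtracting a multiple of $t-s$ from $g$, one has $\Gamma\equiv0$, and so $g\ge0$ on $[0,1]^2$ by convexity.

If $g$ is monotone, it vanishes on $[0,1]^2$. If $g$ is c-monotone, then
$$\frac{\partial}{\partial s}\,\frac{g(s,t)}{t-s}=\frac{K_g(s,t)}{(t-s)^2}\ge0\qquad(s<t),$$
and the quotient $g(s,t)/(t-s)$ tends to $\Gamma(t)=0$ as $s\uparrow t$. In both cases $g$ vanishes on the triangle $0\le s\le t\le1$. Hence $D_g(0,1)=0$, which contradicts strict ∇-monotonicity. ∎

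The extra assumption in b) cannot be dropped. This answers the question in [5].

**Example 4.3.** Let $\mu\in\mathbb R$, $v=y-x$ and

$$f(x,y)=\mu v+v^2+(v-\sin v)\arctan x .$$

Then $f_{yy}=2+\sin v\,\arctan x>0$, and

$$D_f(x,y)=\frac{v(v-\sin v)}{1+x^2}>0\qquad\text{for }x\ne y .$$

So $f$ is real analytic, admissible and strictly ∇-monotone on $\mathbb R$. However, $G\equiv\mu$. For $\mu=0$, every point of $C$ solves (EP). For $\mu=2$ and $C=[0,1]$, the bifunction is also weakly monotone by (3), and pseudomonotone because it has the sign of $v$.

**Corollary 4.4.** *A set $\Sigma$ of the twelve conditions guarantees strict monotonicity of $G$, for every $C$ and every admissible $f$, if and only if $[\Sigma]$ contains $m_2$, or $d_3$, or $d_2$ together with one of $m_1$ and $c$.*

*Proof.* Sufficiency follows from [8, Proposition 2.1.17] and Theorem 4.2. If none of the alternatives holds, then $[\Sigma]$ is contained in $[e_1]$ or in $[pm,wm,d_2]$. The bifunction $f\equiv0$ is a counterexample in the first case, and Example 4.3 with $\mu=2$ and $C=[0,1]$ is one in the second. ∎

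## 5. Conclusions

For admissible bifunctions, the implications of [5] become a complete system once rule (6) is added. The resulting classification is the same on every closed convex set with more than one point, whatever its dimension or shape. On bounded sets, a locally Lipschitz gradient removes 17 of the 61 profiles and a continuous Hessian removes one more. Higher differentiability, up to $C^\infty$, removes no further profile.

The constructions rely on cut-off functions, so they do not classify analytic or polynomial bifunctions. Also, the modulus in Theorem 3.1 b) is shown to be sharp only as $L/\tau\to\infty$. Its best value for a fixed ratio $L/\tau$ is not determined here.
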